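# An Optimal Bilevel Model for Loss Reweighting: The Exact Approximation Threshold under Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Data hyper-cleaning and related bilevel programs choose the weights of a sum of training losses so that the trained model has a small validation loss. This problem is nonconvex, and most guarantees for it concern stationary points. We determine how close to the *global* optimum an efficient method can get. Suppose that the weights range over a compact convex set, the inner problem is unconstrained, and the validation loss is nonnegative. Suppose also that the inner objective and the validation loss are smooth and strongly convex in the model parameters, with condition numbers $\kappa_h>1$ and $\kappa_g\ge1$. We give a reformulation and a first-order algorithm that reach

$$\rho=1+\kappa_g\,\frac{(\kappa_h-1)^2}{4\kappa_h}$$

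times the optimal value, up to an arbitrarily small additive error, from any initialization. For every fixed pair of condition numbers, achieving any smaller factor is NP-hard, already for ridge regression with two outputs. For an isotropic quadratic validation loss, we also find the exact worst-case factor at stationary points of the true hyper-gradient. It exceeds $\rho$, and it is infinite once $\kappa_h\ge3+2\sqrt2$.

## 1 Introduction

In many learning problems, one decides how much each sample, data source or regularizer should count during training, and judges the decision on validation data. These are bilevel programs whose inner objective is affine in the outer variable. Data hyper-cleaning [4] is the standard example. Even if every loss is a convex quadratic, the validation loss can be a nonconvex function of the weights.

Li, Gu and Huang [1] asked what the optimal *formulation* of a bilevel model is. They proposed to let the outer objective act on the inner variable before the hyper-gradient is taken, and observed faster convergence to better weights in hyper-cleaning. Their theorems concern the global minima of the models. They do not say how good a solution an efficient algorithm can find, or whether another formulation could do better.

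We answer both questions for reweighting problems that are smooth and strongly convex in an unconstrained inner variable. Our formulation also lets the outer objective act on the inner variable, through one proximal step of a specific length. It then back-propagates through only one inner iteration. The resulting direction can be far from the true hyper-gradient, but it provides a global lower bound on the objective. Our contributions are the following.

(i) Under assumptions (i)–(iii) of Section 4, a first-order algorithm reaches $\rho$ times the global optimum, up to an additive $O(1/\sqrt T)$ after $T$ outer iterations (Theorem 1).

(ii) Every smaller factor is NP-hard, even for hyper-cleaning of two-output ridge regression (Theorem 2). Thus, unless $\mathrm P=\mathrm{NP}$, no efficiently solvable formulation has a better worst-case factor on this class.

(iii) For an isotropic quadratic outer objective, we find the exact worst-case factor at the rest points of full and truncated back-propagation (Theorem 3). We deduce exactly how much outer objective must be mixed into a smooth convex inner problem to keep all stationary points within a bounded factor of the mixed model's optimum (Corollary 1).

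**Organization.** Section 2 reviews existing models and guarantees. Section 3 gives the formulation and the algorithms. Section 4 contains the three theorems, and Section 5 applies them to truncation and mixing. Section 6 concludes. Proofs that are only sketched in the text are given in full in Appendix A.

**Notations.** The inner variable is $\omega\in\mathbb R^n$ and the outer variable is $\lambda\in\Lambda\subset\mathbb R^m$. We write $\nabla_k$ for the gradient in the $k$-th argument, $[M]=\{1,\dots,M\}$, and $\mathbf e_a$ for a coordinate vector. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. A function is $L$-smooth if its gradient is $L$-Lipschitz.

## 2 Related Work

The basic bilevel model for reweighting is

$$\min_{\lambda\in\Lambda}\ f(\lambda):=g(\omega_\lambda,\lambda)\quad\text{s.t.}\quad\omega_\lambda=\arg\min_{\omega\in\mathbb R^n}h(\omega,\lambda),\qquad h(\omega,\lambda)=\ell_0(\omega)+\sum_{i=1}^m\lambda_i\ell_i(\omega).\tag{1}$$

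When the inner minimizer is not unique, Li, Gu and Huang [1] and Liu et al. [2] select it with the outer objective:

$$\omega_\lambda=\arg\min\{g(\omega,\lambda):\ \omega\in\arg\min h(\cdot,\lambda)\}.\tag{2}$$

They approximate (2) by averaging gradient steps on $h$ and $g$, following BiG-SAM [3]. With a constant averaging weight $\alpha\in(0,1)$ and equal step sizes, this is gradient descent for the *mixed model*

$$\omega_\lambda=\arg\min_\omega\ \alpha h(\omega,\lambda)+(1-\alpha)g(\omega,\lambda).\tag{3}$$

For strongly convex inner problems there is a detailed complexity theory [5, 6, 7]. It concerns stationary points, or assumes that $f$ is convex. Roy, So and Ma [8] obtain stationarity for optimization over Pareto sets, which is (1) on a simplex. Xiao and Chen [9] prove global convergence of a penalty method for particular linear models under additional conditions. On the negative side, warm-started reweighting can collapse to very sparse weights [10], and polynomial bilevel programs are computationally hard [11].

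The closest global results come from inverse optimization. Fitting an inner objective to noisy solutions is NP-hard [12], and a common convex surrogate is the suboptimality loss [13]. If $g$ depends only on $\omega$ and has minimizer $\omega^\circ$, this loss is $h(\omega^\circ,\lambda)-\min_\omega h(\omega,\lambda)$. Comparing it with $\|\omega_\lambda-\omega^\circ\|^2$ gives the factor $\kappa_g\kappa_h$ for (1). We know of no earlier sharp threshold. The factor $\rho$ is asymptotically four times smaller for large $\kappa_h$, and it tends to $1$ as $\kappa_h\to1$ for every $\kappa_g$.

Several ingredients of our proofs are known. Replacing the inverse Hessian by a scalar is the one-step heuristic of [14, 15], which [16, 17] analyze as an approximation of the true derivative. GLM-tron [18] gains a global guarantee by dropping a derivative in a similar way. Combining an approximate linear bound with regret minimization is familiar from submodular maximization [19]. Our reduction uses a biased long code [23] and imposes Label Cover through linear equations, as in [24]. The constant $3+2\sqrt2$ comes from the positivity of Jordan products of positive definite matrices [25]. The new ingredients are the global inequality of Proposition 1 and the regression problem that attains its constant.

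## 3 Optimal Bilevel Model

### 3.1 New Bilevel Programming Formulation

Let $h(\cdot,\lambda)$ be $\mu_h$-strongly convex and $L_h$-smooth. Define $\mu_g,L_g$ in the same way for $g$, and put $\kappa_h=L_h/\mu_h$ and $\kappa_g=L_g/\mu_g$. We use the constants

$$\delta=\frac{\kappa_h-1}{\kappa_h+1},\qquad\tau=\frac{(\kappa_h-1)^2}{4\kappa_h\mu_g},\qquad c=\frac12\Big(\frac1{\mu_h}+\frac1{L_h}\Big),\qquad\rho=1+\tau L_g.$$

After solving the inner problem of (1), we move its solution by a proximal step on the outer objective:

$$z_\lambda=\arg\min_z\Big\{g(z,\lambda)+\frac{\|z-\omega_\lambda\|^2}{2\tau}\Big\}.\tag{4}$$

Let $f_\tau(\lambda)$ be the minimum value in (4), and define

$$G(\lambda)=\nabla_2g(z_\lambda,\lambda)-c\,\Big(\big\langle\nabla\ell_i(\omega_\lambda),\nabla_1g(z_\lambda,\lambda)\big\rangle\Big)_{i\in[m]}.\tag{5}$$

The new model is the variational inequality

$$\text{find }\lambda\in\Lambda\quad\text{such that}\quad\langle G(\lambda),\lambda'-\lambda\rangle\ge0\ \text{ for all }\lambda'\in\Lambda.\tag{6}$$

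For comparison, if the losses are $C^2$ and $H_\lambda=\nabla_{11}h(\omega_\lambda,\lambda)$, the true hyper-gradient is

$$\nabla f(\lambda)=\nabla_2g(\omega_\lambda,\lambda)-\Big(\big\langle\nabla\ell_i(\omega_\lambda),H_\lambda^{-1}\nabla_1g(\omega_\lambda,\lambda)\big\rangle\Big)_{i\in[m]}.$$

So (5) makes two changes. It evaluates the gradient of $g$ at $z_\lambda$, and it replaces $H_\lambda^{-1}$ by the scalar $c$. The point $z_\lambda$ only guides the search. Our guarantees concern the original objective $f$, whose model $\omega_\lambda$ is fitted to the training losses alone.

### 3.2 Proposed Algorithms

**Algorithm 1** (inner computation)

*Input:* outer variable $\lambda$ and number of steps $K$.

1. Set $\omega=0$. Repeat $K$ times: $\ \omega\leftarrow\omega-\frac{2}{\mu_h+L_h}\nabla_1h(\omega,\lambda)$.
2. Set $z=\omega$. Repeat $K$ times: $\ z\leftarrow z-\frac{2}{\mu_g+L_g+2/\tau}\big(\nabla_1g(z,\lambda)+(z-\omega)/\tau\big)$.
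3. Return $\hat G$, the value of (5) with $(\omega,z)$ in place of $(\omega_\lambda,z_\lambda)$.

**Algorithm 2** (outer iteration)

*Input:* any $\lambda^1\in\Lambda$, step size $\eta$ and number of steps $T$.

1. For $t=1,\dots,T$, obtain $\hat G^t$ from Algorithm 1 at $\lambda^t$ and set $\lambda^{t+1}=\mathrm{Proj}_\Lambda(\lambda^t-\eta\hat G^t)$.
2. Return a uniformly random one of $\lambda^1,\dots,\lambda^T$, or the one with the smallest $f$.

**Complexity Analysis.** The two loops of Algorithm 1 run gradient descent on problems with condition numbers at most $\kappa_h$ and $\kappa_g$. The proximal map is nonexpansive, and (5) is locally Lipschitz in $(\omega,z)$, uniformly over $\Lambda$. Hence $K=O((\kappa_h+\kappa_g)\log(C/\xi))$ steps give $\|\hat G-G(\lambda)\|\le\xi$, where $C$ depends on the problem but not on $\lambda$ or $\xi$. No Hessian is used and no inner trajectory is stored.

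## 4 Theoretical Analysis

We first prove the guarantee for the new model, then show that it cannot be improved, and finally compare it with back-propagation. We assume the following.

(i) $\Lambda$ is nonempty, compact and convex, with diameter at most $D$.

(ii) $h$ has the form in (1), and each $\ell_i$ has a Lipschitz gradient. For every $\lambda\in\Lambda$, the function $h(\cdot,\lambda)$ is $\mu_h$-strongly convex and $L_h$-smooth, where $0<\mu_h<L_h$.

(iii) $g$ has a Lipschitz gradient. On $\mathbb R^n\times\Lambda$ it is nonnegative and $L_g$-smooth in $\omega$, and $g(\omega,\lambda)-\frac{\mu_g}2\|\omega\|^2$ is jointly convex, where $\mu_g>0$.

The individual losses need not be convex. Assumption (iii) holds for every nonnegative, smooth, strongly convex validation loss $g(\omega)$. Subtracting $\inf g$ does not change the algorithms, so the guarantees also hold for the excess validation loss. We write $f^*=\min_\Lambda f$.

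The central fact is that $G(\lambda)$ is the slope of an affine minorant of the nonconvex function $f$.

**Proposition 1.** *Under (i)–(iii), for all $\lambda,\lambda'\in\Lambda$,*

$$f(\lambda')\ge f_\tau(\lambda)+\langle G(\lambda),\lambda'-\lambda\rangle.\tag{7}$$

*Proof sketch.* The vector $\nabla_1h(\omega_\lambda,\lambda')$ is affine in $\lambda'$. After rescaling, it equals $\omega_\lambda-\omega_{\lambda'}$ up to a relative error $\delta$. For our value of $\tau$, the strong convexity of $g$ at $z_\lambda$ absorbs exactly this error. See Appendix A.1.

The next lemma bounds the gap between the minorant and $f$ at $\lambda$.

**Lemma 1.** *Under (i)–(iii), $f_\tau\le f\le\rho f_\tau$ on $\Lambda$. The maps $f$ and $G$ are continuous, problem (6) has a solution, and every solution satisfies $f(\lambda)\le\rho f^*$.*

The proof is in Appendix A.2. Algorithm 2 attains the same guarantee, whether or not its iterates converge to a solution of (6).

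**Theorem 1.** *Assume (i)–(iii). Let $\Gamma>0$ bound $\|G\|$ on $\Lambda$, and suppose $\|\hat G^t-G(\lambda^t)\|\le\xi\le\Gamma$. With $\eta=D/(2\Gamma\sqrt T)$, the iterates of Algorithm 2 satisfy*

$$\frac1T\sum_{t=1}^Tf(\lambda^t)\le\rho\Big(f^*+\frac{2D\Gamma}{\sqrt T}+D\xi\Big).$$

*Proof sketch.* Sum (7) with $\lambda'$ a global minimizer, and use the regret bound for projected gradient steps [20]. See Appendix A.3.

For the lower bound we use hyper-cleaning with a linear model and the squared loss. There is one weight $\lambda_i\in[0,1]$ for each training sample $(\phi_i,y_i)\in\mathbb R^d\times\mathbb R^2$. The model is a matrix $\omega\in\mathbb R^{d\times2}$ with the Frobenius norm, the validation samples are $(\phi'_j,y'_j)$, and

$$h(\omega,\lambda)=\frac12\|\omega\|_F^2+\frac12\sum_i\lambda_i\|\omega^\top\phi_i-y_i\|^2,\qquad g(\omega)=\frac12\sum_j\|\omega^\top\phi'_j-y'_j\|^2.\tag{8}$$

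We require

$$I+\sum_i\phi_i\phi_i^\top\preceq\kappa_hI,\qquad I\preceq\sum_j\phi'_j\phi_j'^\top\preceq\kappa_gI,\qquad\min g=0.\tag{9}$$

Then (i)–(iii) hold with $\mu_h=\mu_g=1$, $L_h=\kappa_h$ and $L_g=\kappa_g$.

Let $\mathrm{Gap}_r$ be the following promise problem. Given rational data satisfying (9) and a rational number $A\ge0$, all written in unary, distinguish $f^*\le A$ from $f^*>rA+1$.

**Theorem 2.** *Fix rational numbers $\kappa_h>1$ and $\kappa_g\ge1$, and let $\rho=1+\kappa_g(\kappa_h-1)^2/(4\kappa_h)$. Then $\mathrm{Gap}_r$ is solvable in polynomial time for $r\ge\rho$, and it is NP-hard for every fixed $r\in[1,\rho)$.*

*Proof sketch.* The first claim follows from Theorem 1. For the second, we build a regression problem whose weights encode a probability vector $x$. Its validation loss is about $\rho$ times larger when $x$ is spread out than when $x$ is a point mass. The second output forces many such vectors to form a fractional solution of a Label Cover instance. If that instance is far from satisfiable, almost all of the vectors are spread out. See Appendix A.4.

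Since $\rho$ is continuous, the hardness extends to real condition numbers. Theorem 2 also shows that no constant factor is possible, unless $\mathrm P=\mathrm{NP}$, if $\kappa_h$ is unbounded, or if $\kappa_h>1$ is fixed and $\kappa_g$ is unbounded.

Some structure in $\lambda$ is necessary as well. With $h=\frac12\|\omega-\Psi(\lambda)\|^2$, $g=\frac12\|\omega\|^2$ and $\Psi$ quadratic, deciding whether $f^*=0$ amounts to solving arbitrary quadratic equations over $\Lambda$.

We now turn to back-propagation. Let $g=\frac12\|\omega-\omega^\circ\|^2$ and let the losses be $C^2$. For a continuous nonincreasing function $p:[\mu_h,L_h]\to(0,\infty)$, define

$$G_p(\lambda)=-\Big(\big\langle\nabla\ell_i(\omega_\lambda),\,p(H_\lambda)(\omega_\lambda-\omega^\circ)\big\rangle\Big)_{i\in[m]}.$$

The choice $p(x)=1/x$ gives $\nabla f$. Back-propagation through $K$ gradient steps of size $s\le1/L_h$, taken at the inner solution, gives $p_K(x)=s\sum_{k=0}^{K-1}(1-sx)^k$.

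Call $\lambda$ a *rest point* if it solves (6) with $G_p$ in place of $G$. These are the fixed points of the projected update. Define $\theta,\varphi\in[0,\pi/2)$ by

$$\sin\theta=\delta,\qquad\sin\varphi=\frac{p(\mu_h)-p(L_h)}{p(\mu_h)+p(L_h)}.$$

**Theorem 3.** *Fix $\mu_h$, $L_h$ and $p$. Consider all problems satisfying (i) and (ii) with $C^2$ losses and $g=\frac12\|\omega-\omega^\circ\|^2$. If $\theta+\varphi<\pi/2$, the least $R$ such that every rest point satisfies $f(\lambda)\le Rf^*$ is*

$$R=\frac1{\cos^2(\theta+\varphi)}.$$

*Otherwise no finite $R$ exists. In particular, for the true hyper-gradient, $R=(1-2\delta^2)^{-2}$ if $\kappa_h<3+2\sqrt2$, and no finite $R$ exists if $\kappa_h\ge3+2\sqrt2$. For the true hyper-gradient, the lower bounds already hold for strict local minima of problems with quadratic losses, $n=2$ and $m=1$.*

*Proof.* Translate so that $\omega^\circ=0$. If a symmetric matrix $S$ has spectrum in $[a,b]\subset(0,\infty)$, then $\|x-\frac2{a+b}Sx\|\le\frac{b-a}{b+a}\|x\|$. Hence the angle between $x\ne0$ and $Sx$ is at most $\arcsin\frac{b-a}{b+a}$.

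In the plane, this angle is attained in either orientation. Indeed, as $S$ ranges over the symmetric matrices with eigenvalues $a$ and $b$, the vector $Sx$ traces the circle with center $\frac{a+b}2x$ and radius $\frac{b-a}2\|x\|$.

*Upper bound.* Suppose $\theta+\varphi<\pi/2$. Let $\lambda$ be a rest point and $\lambda^*$ a global minimizer. Put

$$\omega=\omega_\lambda,\qquad\Delta=\omega-\omega_{\lambda^*},\qquad v=\nabla_1h(\omega,\lambda^*)=\sum_i(\lambda^*_i-\lambda_i)\nabla\ell_i(\omega).$$

We may assume that $\omega$ and $\Delta$ are nonzero. The rest point condition gives $\langle v,p(H_\lambda)\omega\rangle\le0$. The angle between $\omega$ and $p(H_\lambda)\omega$ is at most $\varphi$. By the contraction inequality (10) in the appendix, the angle between $\Delta$ and $v$ is at most $\theta$. So the angle between $\omega$ and $\Delta$ is at least $\pi/2-\theta-\varphi$, and

$$\|\omega_{\lambda^*}\|=\|\omega-\Delta\|\ge\cos(\theta+\varphi)\|\omega\|.$$

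*Lower bound.* Let $\bar\omega=(1,0)$, and choose $\psi\in[0,\pi/2)$ with $\psi+\theta+\varphi>\pi/2$. Let $\Delta$ have polar angle $\psi$ and length $\cos\psi$, so that $\omega'=\bar\omega-\Delta$ has length $\sin\psi$. Choose $S_0,S_1$ with eigenvalues $\mu_h,L_h$ so that $p(S_0)\bar\omega$ has polar angle $-\varphi$ and $S_1\Delta$ has polar angle $\psi+\theta$. On $\Lambda=[0,1]$ set

$$h(\omega,\lambda)=\frac{1-\lambda}2(\omega-\bar\omega)^\top S_0(\omega-\bar\omega)+\frac\lambda2(\omega-\omega')^\top S_1(\omega-\omega').$$

Then $G_p(0)=-\langle S_1\Delta,p(S_0)\bar\omega\rangle>0$. So $0$ is a rest point, and it is a strict local minimum when $G_p=\nabla f$. Moreover, $f(0)=\frac12$ and $f^*\le f(1)=\frac12\sin^2\psi$. Letting $\psi$ decrease to $\max\{0,\pi/2-\theta-\varphi\}$ proves both lower bounds.

For $p(x)=1/x$ we have $\varphi=\theta$ and $\cos2\theta=1-2\delta^2$. This is positive exactly when $\kappa_h<3+2\sqrt2$. ∎

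## 5 Consequences for Existing Methods

This section examines two design choices that [1] studies empirically: the length of back-propagation and the amount of outer gradient in the inner loop. Our statements are worst-case results for convex models. We report no experiments.

### 5.1 Length of Back-Propagation

The ratio $p_K(\mu_h)/p_K(L_h)$ increases from $1$ at $K=1$ towards $\kappa_h$, because each new pair of terms has a larger ratio than all earlier pairs. In the setting of Theorem 3, a longer backward pass therefore gives a worse guarantee, until the guarantee becomes infinite. At $K=1$ the factor is $1/\cos^2\theta=\rho$, and $G$ is a positive multiple of the one-step hyper-gradient. The following values are for $\kappa_g=1$.

| | $\kappa_h=2$ | $\kappa_h=4$ | $\kappa_h=6$ |
|---|---|---|---|
| Worst stationary point of $f$ | 1.65 | 12.76 | $\infty$ |
| Bound from the suboptimality loss | 2 | 4 | 6 |
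| Algorithm 2, and the NP-hardness threshold | 1.125 | 1.5625 | 2.04 |

For anisotropic $g$, the proximal step cannot simply be omitted. Suppose that $\theta+\theta_g>\pi/2$, where $\sin\theta_g=(\kappa_g-1)/(\kappa_g+1)$. In the example above, take $\psi=0$ and $g=\frac12\omega^\top Q\omega$, where $Q$ has condition number $\kappa_g$ and $Q\bar\omega$ has polar angle $-\theta_g$. The plain one-step hyper-gradient then rests at $\lambda=0$, although $f(0)>0=f^*$.

### 5.2 Mixing the Outer Objective into the Inner Problem

Here the inner objective need not be strongly convex.

**Corollary 1.** *Fix rational $\alpha\in(0,1)$ and $L>0$, and let $\kappa_\alpha=1+\alpha L/(1-\alpha)$. Consider problems satisfying (i) with $g=\frac12\|\omega-\omega^\circ\|^2$ and $h$ as in (1), where the losses are $C^2$ with Lipschitz gradients and each $h(\cdot,\lambda)$ is convex and $L$-smooth.*

*(a) For the mixed model (3), Theorem 1 holds with factor $(\kappa_\alpha+1)^2/(4\kappa_\alpha)$. Every smaller factor is NP-hard, even for quadratic losses.*

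*(b) The stationary points of the mixed model are within a uniformly bounded factor of its optimal value if and only if*

$$\alpha<\frac{2+2\sqrt2}{L+2+2\sqrt2}.$$

*(c) Model (2) is NP-hard to approximate within any constant factor.*

*Proof.* The map $h\mapsto g+\frac\alpha{1-\alpha}h$ is a bijection from these inner objectives to those that are $1$-strongly convex and $\kappa_\alpha$-smooth. It preserves quadratic losses and turns (3) into (1). So (a) follows from Theorems 1 and 2 with $\kappa_g=1$, and (b) follows from Theorem 3.

For (c), take the instances of Theorem 2 with $\kappa_g=1$ and $\kappa_h$ large, and multiply $h$ by $L/\kappa_h$. Their inner minimizers are unique, so (2) coincides with (1). ∎

For example, when $L=1$, condition (b) says that the weight of the outer objective must exceed $3-2\sqrt2\approx0.172$.

## 6 Conclusion

For loss reweighting under assumptions (i)–(iii), the best approximation factor achievable in polynomial time is $1+\kappa_g(\kappa_h-1)^2/(4\kappa_h)$, unless $\mathrm P=\mathrm{NP}$. A proximal step on the outer objective, followed by one step of back-propagation, attains it up to an arbitrarily small additive error.

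Our results do not cover inner constraints, or outer variables that enter nonlinearly as in representation learning. Our reduction uses two outputs, and we leave open the exact threshold for single-output ridge regression.

## Broader Impact

This work is theoretical. Reweighting decides which data a model learns from, and a guarantee on validation loss is only as meaningful as the validation set. It does not ensure that groups absent from that set are treated well.

## References

[1] J. Li, B. Gu, H. Huang. Improved bilevel model: Fast and optimal algorithm with theoretical guarantee. arXiv:2009.00690, 2020.

[2] R. Liu, P. Mu, X. Yuan, S. Zeng, J. Zhang. A general descent aggregation framework for gradient-based bi-level optimization. arXiv:2102.07976, 2021.

[3] S. Sabach, S. Shtern. A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.*, 2017.

[4] L. Franceschi, M. Donini, P. Frasconi, M. Pontil. Forward and reverse gradient-based hyperparameter optimization. *ICML*, 2017.

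[5] S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

[6] K. Ji, Y. Liang. Lower bounds and accelerated algorithms for bilevel optimization. arXiv:2102.03926, 2021.

[7] L. Chen, K. Ji, J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, 2025.

[8] A. Roy, G. So, Y.-A. Ma. Optimization on Pareto sets: On a theory of multi-objective optimization. Preprint, 2023.

[9] Q. Xiao, T. Chen. Unlocking global optimality in bilevel optimization: A pilot study. arXiv:2408.16087, 2024.

[10] A. Ivanova, P. Ablin. A challenge in reweighting data with bilevel optimization. arXiv:2310.17386, 2023.

[11] J. Bolte, Q.-T. Le, E. Pauwels, S. Vaiter. Geometric and computational hardness of bilevel programming. arXiv:2407.12372, 2024.

[12] A. Aswani, Z.-J. Shen, A. Siddiq. Inverse optimization with noisy data. *Oper. Res.*, 2018.

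[13] P. Mohajerin Esfahani, S. Shafieezadeh-Abadeh, G. Hanasusanto, D. Kuhn. Data-driven inverse optimization with imperfect information. *Math. Program.*, 2018.

[14] J. Luketina, M. Berglund, K. Greff, T. Raiko. Scalable gradient-based tuning of continuous regularization hyperparameters. *ICML*, 2016.

[15] M. Ren, W. Zeng, B. Yang, R. Urtasun. Learning to reweight examples for robust deep learning. *ICML*, 2018.

[16] A. Shaban, C.-A. Cheng, N. Hatch, B. Boots. Truncated back-propagation for bilevel optimization. *AISTATS*, 2019.

[17] J. Bolte, E. Pauwels, S. Vaiter. One-step differentiation of iterative algorithms. arXiv:2305.13768, 2023.

[18] S. Kakade, A. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*, 2011.

[19] Q. Zhang, Z. Deng, Z. Chen, H. Hu, Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. *ICML*, 2022.

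[20] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[21] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

[22] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[23] I. Dinur, S. Safra. On the hardness of approximating minimum vertex cover. *Ann. of Math.*, 2005.

[24] V. Guruswami, P. Raghavendra, R. Saket, Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms*, 2016.

[25] W. G. Strang. Eigenvalues of Jordan products. *Amer. Math. Monthly*, 1962.

[26] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

## Appendix A. Proof of Theorems

We use two published results.

**Lemma 2** ([26, Theorem 2.1.15]). *If $F$ is $\mu_h$-strongly convex and $L_h$-smooth with minimizer $\omega'$, then for every $\omega$,*

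$$\Big\|\omega-\omega'-\frac2{\mu_h+L_h}\nabla F(\omega)\Big\|\le\delta\|\omega-\omega'\|.\tag{10}$$

A *Label Cover* instance is a bipartite multigraph $(U,V,E)$ with a map $\pi_e:[M]\to[M]$ for each edge. A labeling $(a_v)_{v\in U\cup V}$ satisfies the edge $e=(u,v)$, where $u\in U$, if $\pi_e(a_u)=a_v$.

**Lemma 3** ([21, 22]). *For every $\gamma>0$ there is an $M$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a $\gamma$ fraction of them.*

### A.1 Proof of Proposition 1

Write $\omega=\omega_\lambda$, $z=z_\lambda$ and

$$u=\nabla_1g(z,\lambda),\qquad\Delta=\omega-\omega_{\lambda'},\qquad v=\nabla_1h(\omega,\lambda').$$

Optimality in (4) gives $\omega-z=\tau u$. Hence $f_\tau(\lambda)=g(z,\lambda)+\frac\tau2\|u\|^2$ and $\omega_{\lambda'}-z=\tau u-\Delta$.

Put $a=1+\mu_g\tau=(\kappa_h+1)^2/(4\kappa_h)$. Then $\mu_g\tau=a\delta^2$ and $c=2a/(\mu_h+L_h)$. Applying (10) to $h(\cdot,\lambda')$ gives

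$$c\langle v,u\rangle\ge a\langle\Delta,u\rangle-a\delta\|\Delta\|\|u\|.\tag{11}$$

By assumption (iii),

$$\begin{aligned}
f(\lambda')-\langle\nabla_2g(z,\lambda),\lambda'-\lambda\rangle
&\ge g(z,\lambda)+\langle u,\tau u-\Delta\rangle+\frac{\mu_g}2\|\tau u-\Delta\|^2\\
&=f_\tau(\lambda)-a\langle\Delta,u\rangle+\frac{a\tau}2\|u\|^2+\frac{\mu_g}2\|\Delta\|^2\\
&\ge f_\tau(\lambda)-a\langle\Delta,u\rangle+a\delta\|\Delta\|\|u\|\\
&\ge f_\tau(\lambda)-c\langle v,u\rangle.
\end{aligned}$$

The third line uses the AM–GM inequality and $\sqrt{a\tau\mu_g}=a\delta$. The last line is (11).

Finally, $h$ is affine in $\lambda$ and $\nabla_1h(\omega,\lambda)=0$, so $v=\sum_i(\lambda'_i-\lambda_i)\nabla\ell_i(\omega)$. Substituting this gives (7). ∎

### A.2 Proof of Lemma 1

Taking $z=\omega_\lambda$ in (4) shows that $f_\tau\le f$. Keep the notation of A.1. Since $g(\cdot,\lambda)$ is nonnegative and $L_g$-smooth, we have $\|u\|^2\le2L_g\,g(z,\lambda)$. Therefore

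$$f(\lambda)\le g(z,\lambda)+\tau\|u\|^2+\frac{L_g\tau^2}2\|u\|^2\le(1+\tau L_g)\Big(g(z,\lambda)+\frac\tau2\|u\|^2\Big)=\rho f_\tau(\lambda).$$

Strong convexity gives $\|\omega_\lambda-\omega_{\lambda'}\|\le\|\nabla_1h(\omega_\lambda,\lambda')\|/\mu_h$, which tends to $0$ as $\lambda'\to\lambda$. The same argument applied to (4) shows that $z_\lambda$ is continuous. Hence $f$ and $G$ are continuous.

By Brouwer's theorem, the map $\lambda\mapsto\mathrm{Proj}_\Lambda(\lambda-G(\lambda))$ has a fixed point, and this point solves (6). At any solution, (7) gives $f_\tau(\lambda)\le f^*$, so $f(\lambda)\le\rho f^*$. ∎

### A.3 Proof of Theorem 1

Let $\lambda^*$ minimize $f$. The projection is nonexpansive and $\|\hat G^t\|\le2\Gamma$, so

$$\|\lambda^{t+1}-\lambda^*\|^2\le\|\lambda^t-\lambda^*\|^2-2\eta\langle\hat G^t,\lambda^t-\lambda^*\rangle+4\eta^2\Gamma^2.$$

Summing over $t$ gives

$$\sum_{t=1}^T\langle\hat G^t,\lambda^t-\lambda^*\rangle\le\frac{D^2}{2\eta}+2\eta\Gamma^2T=2D\Gamma\sqrt T.$$

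By (7), $f_\tau(\lambda^t)-f^*\le\langle\hat G^t,\lambda^t-\lambda^*\rangle+D\xi$. Averaging over $t$ and using $f\le\rho f_\tau$ completes the proof. ∎

### A.4 Proof of Theorem 2

**The case $r\ge\rho$.** For (8), both $f$ and $G$ can be computed exactly at a rational point by solving linear systems. We have $\|\omega_\lambda\|_F\le\sum_i\|\phi_i\|\|y_i\|$ and $\|\nabla g(z_\lambda)\|_F\le\|\nabla g(\omega_\lambda)\|_F$. So $D$ and $\Gamma$ can be taken to be integers bounded by a polynomial in the unary input length.

Choose a perfect square $T$ and an integer $1/\xi$, both polynomially bounded, with $\rho(2D\Gamma/\sqrt T+D\xi)\le1$. Run Algorithm 2 from $0$, obtaining $\hat G^t$ by rounding $G(\lambda^t)$ to the grid of mesh $\xi/m$. The projection is coordinatewise clipping, so the iterates have polynomial bit length.

By Theorem 1, the best iterate has value at most $\rho f^*+1$. Comparing this value with $\rho A+1$ decides $\mathrm{Gap}_r$.

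**The case $r<\rho$.** We reduce from Label Cover in five steps.

*Step 1: constants.* Choose squares of rational numbers $\kappa\in(1,\kappa_h)$ and $q\in[1,\kappa_g]$ such that

$$\rho_0:=1+q\sigma^2>r,\qquad\text{where }\sigma=\frac{\kappa-1}{2\sqrt\kappa}.$$

Put

$$\delta_0=\frac{\kappa-1}{\kappa+1},\qquad Y=\frac{q(\kappa+1)}2,\qquad w^\circ=\frac{\delta_0Y}{1+\delta_0}-\rho_0.$$

Choose $\gamma\in(0,\frac12]$ so small that $2\gamma Y<\rho_0$ and

$$B:=\frac{(\rho_0-2\gamma Y)^2}{1+9q\kappa\gamma}>r\rho_0.\tag{12}$$

This is possible because $B\to\rho_0^2$ as $\gamma\to0$. Take $M$ from Lemma 3.

Let $\chi\in\mathbb R^M$ have independent coordinates, each equal to $\sqrt\kappa$ with probability $1/(\kappa+1)$ and to $-1/\sqrt\kappa$ otherwise. The coordinates have mean $0$ and variance $1$. Let $1/\nu$ be a common denominator of the numbers $(\kappa-1)\Pr[\chi]$. Let $\mathcal X$ be the multiset in which each value $\chi$ occurs $(\kappa-1)\Pr[\chi]/\nu^2$ times. Then

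$$\nu^2\sum_{\chi\in\mathcal X}F(\chi)=(\kappa-1)\,\mathbb E F(\chi)\quad\text{for every function }F.\tag{13}$$

All these objects are independent of the Label Cover instance.

*Step 2: the regression problem.* Given a Label Cover instance, introduce variables $x_{v,a}$ for $v\in U\cup V$ and $a\in[M]$, and write $x_v=(x_{v,a})_{a\in[M]}$. Let $Cx=\bar c$ denote the system

$$\sum_ax_{v,a}=1\quad(v\in U\cup V),\qquad x_{v,a'}-\sum_{a:\,\pi_e(a)=a'}x_{u,a}=0\quad(e=(u,v)\in E,\ a'\in[M]),$$

and let $k$ be its number of equations.

The feature space has one block $\mathbb R^{1+M}$ for each edge, and a final block $\mathbb R^k$. For $y\in\mathbb R^{1+M}$, write $[y]_e$ for the vector that equals $y$ in block $e$ and vanishes elsewhere. Define $b_{v,a}$ to equal $-\delta_0(1,\sqrt\kappa\,\mathbf e_a)$ in each edge block whose endpoint in $U$ is $v$, zero in the other edge blocks, and column $(v,a)$ of $C$ in the final block.

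Let $N$ be a polynomially bounded integer with $N\ge\kappa\rho_0\sqrt{q|E|}/\gamma$. The number $\zeta>0$ will be chosen in Step 5. There are two kinds of training samples.

| Index | Feature | Label | Weight |
|---|---|---|---|
| $e\in E,\ \chi\in\mathcal X$ | $\nu[(1,\chi)]_e$ | $\nu(Y,N)$ | $\lambda_{e,\chi}$ |
| $v\in U\cup V,\ a\in[M]$ | $\zeta b_{v,a}$ | $(0,N/\zeta)$ | $x_{v,a}$ |

The outer variable $\lambda$ consists of all these weights. Define

$$m_e=\nu^2\sum_{\chi\in\mathcal X}\lambda_{e,\chi}(1,\chi),\qquad H=I+\nu^2\sum_{e,\chi}\lambda_{e,\chi}[(1,\chi)]_e[(1,\chi)]_e^\top,\qquad P=\sum_{v,a}x_{v,a}b_{v,a}b_{v,a}^\top.$$

The two columns $\omega^1,\omega^2$ of the inner solution satisfy

$$(H+\zeta^2P)\,\omega^1=Y\sum_e[m_e]_e,\qquad(H+\zeta^2P)\,\omega^2=N\Big(\sum_e[m_e]_e+\sum_{v,a}x_{v,a}b_{v,a}\Big).\tag{14}$$

The matrix $H$ is block diagonal and is the identity on the final block. By (13), $I\preceq H\preceq\kappa I$ for all weights in $[0,1]$.

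Let $Q$ be diagonal, with entry $q$ in the first coordinate of each edge block and $1$ elsewhere. Let $\bar\omega^1$ equal $w^\circ$ in the first coordinate of each edge block and vanish elsewhere. Let $\bar\omega^2$ equal $N\bar c$ in the final block and vanish elsewhere. Set

$$g(\omega)=\frac12\sum_{j=1}^2(\omega^j-\bar\omega^j)^\top Q(\omega^j-\bar\omega^j).$$

This is the squared loss on validation samples with features $\sqrt{Q_{ii}}\,\mathbf e_i$ and labels $\sqrt{Q_{ii}}\,(\bar\omega^1_i,\bar\omega^2_i)$. These are rational and satisfy the last two conditions in (9).

In Steps 3 and 4 we delete the term $\zeta^2P$ from (14) and call the resulting objective $\tilde f$. Since $H\bar\omega^2=\bar\omega^2$, we then have

$$\omega^2-\bar\omega^2=NH^{-1}\mathcal R,\qquad\mathcal R=\Big(\big(m_e-\delta_0(\textstyle\sum_ax_{u,a},\ \sqrt\kappa\,x_u)\big)_{e=(u,v)},\ \ Cx-\bar c\Big).\tag{15}$$

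*Step 3: completeness.* Suppose that the labeling $(a_v)$ satisfies all edges. Take $x_v=\mathbf e_{a_v}$. For $e=(u,v)$ and $a=a_u$, take

$$\lambda_{e,\chi}=\mathbf 1[\chi_a>0]=\frac{1+\sqrt\kappa\,\chi_a}{\kappa+1}.$$

Let $y=(1,\sqrt\kappa\,\mathbf e_a)$. By (13), $m_e=\delta_0y$. Thus $\mathcal R=0$, and the second output contributes nothing to $\tilde f$.

Whenever $\lambda_{e,\chi}=1$, we have $\langle(1,\chi),y\rangle=1+\kappa$. So block $e$ of $H$ maps $y$ to $y+(1+\kappa)m_e=\kappa y$. Block $e$ of $\omega^1$ is therefore

$$\frac{\delta_0Y}\kappa\,y=\frac{q(\kappa-1)}{2\kappa}\,y=(w^\circ+1,\ q\sigma\mathbf e_a).$$

It contributes $\frac12(q+q^2\sigma^2)=\frac12q\rho_0$. The final block of $\omega^1$ is zero. Hence

$$\min\tilde f\le\tfrac12q\rho_0|E|.\tag{16}$$

*Step 4: soundness.* Suppose that no labeling satisfies more than a $\gamma$ fraction of the edges. We claim that, for all weights,

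$$\tilde f\ge\tfrac12qB|E|.\tag{17}$$

Since $B\le\rho_0^2$, we may assume $\tilde f\le\frac12q\rho_0^2|E|$. By (15), $\tilde f\ge N^2\|\mathcal R\|^2/(2\kappa^2)$. The choice of $N$ then gives $\|\mathcal R\|\le\gamma$. In particular,

$$\Big|\sum_ax_{v,a}-1\Big|\le\gamma\quad\text{for every vertex }v,\qquad x_{v,\pi_e(a)}\ge x_{u,a}-\gamma\quad\text{for every }e=(u,v)\text{ and }a.$$

Label the vertices independently, giving $v$ the label $a$ with probability proportional to $x_{v,a}$. The edge $e=(u,v)$ is satisfied with probability at least

$$\frac{\sum_ax_{u,a}\,x_{v,\pi_e(a)}}{(1+\gamma)^2}\ge\frac{\|x_u\|^2-\gamma(1+\gamma)}{(1+\gamma)^2}.$$

The expected fraction of satisfied edges is at most $\gamma$. Hence

$$\frac1{|E|}\sum_{e=(u,v)}\|x_u\|^2\le\gamma(1+\gamma)^2+\gamma(1+\gamma)\le4\gamma.$$

Write $m_e=(m_{e,0},m'_e)$. Then $m_{e,0}\ge0$, and $\|\mathcal R\|\le\gamma$ gives $|m_{e,0}-\delta_0|\le2\gamma$ and $\|m'_e\|\le\sqrt\kappa\|x_u\|+\gamma$. Therefore

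$$\frac1{|E|}\sum_e\|m'_e\|^2\le8\kappa\gamma+2\gamma^2\le9\kappa\gamma.\tag{18}$$

Let $(w_0,w)$ be block $e$ of $\omega^1$. The first equation of that block is

$$(1+m_{e,0})\,w_0+\langle m'_e,w\rangle=Ym_{e,0}.$$

The function $s\mapsto s/(1+s)$ is $1$-Lipschitz on $[0,\infty)$. By the definition of $w^\circ$, it follows that

$$(w_0-w^\circ)+\frac{\langle m'_e,w\rangle}{1+m_{e,0}}\ge\rho_0-2\gamma Y>0.$$

The Cauchy–Schwarz inequality now gives

$$q(w_0-w^\circ)^2+\|w\|^2\ge\frac{q(\rho_0-2\gamma Y)^2}{1+q\|m'_e\|^2}.$$

Sum over $e$, apply Jensen's inequality to the convex decreasing function $s\mapsto1/(1+qs)$, and use (18). This proves (17).

*Step 5: restoring the deleted term.* Since $H\succeq I$ and $P\succeq0$,

$$\|(H+\zeta^2P)^{-1}-H^{-1}\|\le\zeta^2\|P\|\le\zeta^2\sum_{v,a}\|b_{v,a}\|^2.$$

The vectors $b_{v,a}$ and $\bar\omega^j$, and the right-hand sides of (14), do not depend on $\zeta$. Their norms are polynomially bounded, uniformly in the weights. So we can choose a polynomially bounded integer $1/\zeta$ such that $|f-\tilde f|\le1$ for all weights and $\zeta^2\sum\|b_{v,a}\|^2\le\kappa_h-\kappa$.

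The first condition in (9) now holds. All data have polynomially bounded numerators and denominators, so the unary instance can be written in polynomial time.

Set $A=\frac12q\rho_0|E|+1$. In the satisfiable case, (16) gives $f^*\le A$. In the other case, (17) gives $f^*\ge\frac12qB|E|-1$. By (12), this exceeds $rA+1$ once $|E|$ is larger than a constant. We can ensure this by starting from several disjoint copies of the Label Cover instance. Hence $\mathrm{Gap}_r$ is NP-hard. ∎
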